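\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{The critical sample size for the emergence of a concept at positive load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shallow network of $N$ neurons receives $M$ unlabelled examples, of quality $r$, of each of $K=\alpha N$ random archetypes. We ask how large $M$ must be for an archetype to become a retrieval state, meaning a free-energy well in which one class of examples is condensed. We consider Boltzmann machines with one Gaussian hidden unit per example, the examples as weights, and a general visible potential, not necessarily convex. The family contains the Hebbian Hopfield network with any bounded neurons, and its dreaming versions. Letting $N\to\infty$ first, and then $r\to0$ and $M\to\infty$, we prove that the critical size, optimized over the potential and the temperature, is $\alpha/(\rho_c(\alpha)r^4)$ to leading order whenever $\rho_c(\alpha)>0$. Here $\rho_c$ is given by a scalar variational formula over monotone functions. Below this size no network of the family retrieves. Above it, for almost every value of $\alpha/(Mr^4)$, a Hebbian network with suitable graded neurons does, so dreaming cannot improve the constant. Replica symmetry is not assumed. For Hebbian networks with bounded neurons, at any positive load and positive temperature, we also prove that the retrieval overlap cannot grow continuously from zero. This rules out a second-order emergence of the concept in that regime.
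\end{abstract}

\maketitle

Associative memories and learning machines differ in what they are given. The former receive the patterns that they must recall, and the theory of Amit, Gutfreund and Sompolinsky (AGS) \cite{AGS} predicts how many of these fit in a Hopfield network \cite{Hop82}. The latter receive only examples, and one would like to predict how many are needed before the pattern behind them can be recalled. Both questions arise together when a network applies Hebb's rule, without labels, to $M$ noisy copies of each of $K=\alpha N$ archetypes, every copy having correlation $r$ with its archetype.

Fontanari \cite{Fon} studied this model in the replica-symmetric approximation. Agliari, Alemanno, Barra and De Marzo \cite{AABD} connected it with restricted Boltzmann machines and singled out $\rho=\alpha/(Mr^4)$ as the control parameter for poor examples. They predicted a second-order transition, located at zero temperature at $\rho=2/\pi$ for every load. Their calculation assumes replica symmetry and treats the examples that are not retrieved as independent. One can also vary the network, by changing the neurons \cite{Hop84,BGST} or by letting it ``dream'' \cite{FAB}, and dreaming has been reported to save many examples \cite{small,spectral}. For a related rule, replica symmetry breaking moves the thresholds substantially \cite{Ben}. Rigorous work at positive load mostly concerns independent patterns. It establishes retrieval at small load \cite{New,Tal,FST} and, recently, formulas for the limiting free energy \cite{CCM,ABCHIM}. To our knowledge, none of these works determines the critical sample size at positive load, for a given network or for the best one.

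Here we determine it for the best network in a family containing Hebbian and dreaming networks, in the limit of many poor examples. The main step is to show that every retrieval state satisfies the replica-symmetric equations, with the activation function replaced by an unknown effective response. When examples are numerous this response must be nearly monotone, even if the visible potential is not convex. Optimizing over monotone responses gives a necessary sample size. We then build neurons that attain it.

Effective responses appear heuristically in the signal-to-noise analysis of Shiino and Fukai \cite{SF}. Monotonicity as a statistical barrier is known in convex estimation \cite{CM}, as is the projection of a score on monotone functions \cite{FKXS}. We also use Bolthausen's iteration \cite{Bol} and Gaussian comparison, which was applied to Hopfield capacities in \cite{Sto}. What replaces convexity and replica symmetry in our argument is a resampling of the dataset along message-passing directions.

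The results are organized as follows. We first define the networks. We then give the state equations at finite dataset size, the critical size for large datasets, and the order of the transition. All proofs are in the Supplementary Information.

\section*{Results}

\subsection{Networks and retrieval states}

The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform in $\{-1,1\}^N$, with $K/N\to\alpha>0$. Each entry of the example $\eta^{\mu,a}$, $a\le M$, agrees with that of $\xi^\mu$ with probability $(1+r)/2$, independently. We take $M\ge2$ and $0<r<1$, and set
\begin{equation}
\lambda=1+(M-1)r^2,\qquad \kappa=\frac{1-r^2}{\lambda},\qquad \hat\rho=\alpha(M-1)\kappa^2,\qquad h_0=\frac{(1,\dots,1)}{\sqrt M}.
\end{equation}
Let $X$ be the $N\times KM$ matrix with columns $\eta^{\mu,a}/\sqrt\lambda$. Let $s\in\R^M$ have the law of the entries of one class in one row of $X$.

\begin{definition}
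A potential $\phi:\R\to\R$ is \emph{admissible} if $\phi'$ is Lipschitz and $\phi(y)\le C(1+|y|)$ for some $C$. The corresponding network at inverse temperature $\beta\in(0,\infty)$ is the measure $e^{\beta\Psi_X(z)}dz$ on hidden configurations $z=(z^1,\dots,z^K)\in(\R^M)^K$, where
\begin{equation}
\Psi_X(z)=\sum_{i=1}^N\phi\big((Xz)_i\big)-\frac N2|z|^2 .
\end{equation}
The potential and $\beta$ may depend on $\alpha,M,r$, but not on $N$.
\end{definition}

Take $\phi(y)=\beta^{-1}\log\int e^{\beta y\sigma}\nu(d\sigma)$ with $\nu$ compactly supported. Integrating out $z$ gives the Hopfield network with neuron prior $\nu$ and couplings $H=XX^\top/N$. We call these networks \emph{Hebbian}; their potentials are convex. Binary neurons give the model of \cite{AABD}, up to a rescaling of $\beta$. Subtracting $ty^2/2$ from $\phi$ gives the dreaming couplings $H(I+tH)^{-1}$ of \cite{FAB,small}.

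As in the AGS theory, we let one class condense. Put $h=z^1$. For $\mu\ge2$, split $z^\mu$ into its component along $h_0$ and the orthogonal remainder, and collect these in two vectors $v_1$ and $v_2$. The order parameter is
\[
\omega(z)=(h,R_1,R_2)\in\R^M\times[0,\infty)^2,\qquad R_k=|v_k| .
\]
Let $Z_N(\mathcal B,\epsilon)$ be the integral of $e^{\beta\Psi_X}$ over $\{\omega(z)\in\mathcal B,\ \max_{\mu\ge2}|z^\mu|\le\epsilon\}$.

\begin{definition}\label{def:ret}
A \emph{retrieval state} is a pair $\cC\subset\cO$ of sets of order parameters, with $\cO$ bounded and relatively open, $\cC$ compact with nonempty interior, and $h\ne0$ on $\cC$, such that
\begin{equation}
\liminf_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \frac1N\E\big[\log Z_N(\cC,\epsilon)-\log Z_N(\cO\setminus\cC,\epsilon)\big]>0 .
\end{equation}
\end{definition}

The well may be merely metastable, and its barrier may be any positive multiple of $N$. In a Hebbian network, $\sqrt\lambda\,h$ is the vector of overlaps with the examples of the first class. The definition therefore covers single examples and their mixtures, as well as the archetype, for which $h$ is parallel to $h_0$. For neurons in $[-1,1]$ and small $\kappa$, $|h|$ is the absolute overlap with the archetype up to $O(\sqrt\kappa)$, by \eqref{eq:s} and \eqref{eq:stat} below.

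\subsection{Finite dataset size}

Throughout, $Z$ is a standard Gaussian variable independent of everything else.

\begin{theorem}\label{th:state}
Suppose that a network has a retrieval state $(\cC,\cO)$. Assume either that $\phi$ is convex, and put $\Lambda=\infty$, or that $\alpha(M-1)>1$, and put $\Lambda=\kappa(\sqrt{\alpha(M-1)}-1)^2$. Then there are a point $(h,R_1,R_2)\in\cC$, a number $p>0$, and a function $f$ with $x\mapsto f(x)+x/\Lambda$ nondecreasing, such that, for $Y=h\cdot s+\sqrt p\,Z$,
\begin{equation}\label{eq:state}
h=\E[s f(Y)],\qquad \chi:=\frac{\E[Zf(Y)]}{\sqrt p}<1,\qquad
p=\E[f(Y)^2]\left(\frac{\alpha}{(1-\chi)^2}+\frac{\hat\rho}{(1-\kappa\chi)^2}\right).
\end{equation}
\end{theorem}

For $f(x)=\tanh\beta x$, these are the replica-symmetric equations of the binary network. Theorem \ref{th:state} says that symmetry breaking and the choice of $\phi$ enter them only through $f$. The first noise term comes from the other archetypes, and the second from the scatter of their examples. Treating the examples as independent loses the first term.

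\subsection{Infinite dataset size}

Let $\xi$ be a uniform sign. For $\tau>0$ and a function $f$, write
\[
m=\E[\xi f(\xi+\tau Z)],\qquad d=\tau^{-1}\E[Zf(\xi+\tau Z)],\qquad q=\E[f(\xi+\tau Z)^2],
\]
and define
\begin{equation}\label{eq:rhoc}
\mathcal R(\tau,f)=\frac{\tau^2m^2}{q}-\frac{\alpha m^2}{(m-d)^2},\qquad
\rho_c(\alpha)=\sup\big\{\mathcal R(\tau,f):\ \tau>0,\ f\text{ nondecreasing},\ q<\infty,\ d<m\big\}.
\end{equation}

\begin{theorem}\label{th:main}
Fix $\alpha>0$, and take a sequence of pairs $(M,r)$ with $M\to\infty$, $r\to0$ and $\alpha/(Mr^4)\to\rho\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\rho>\rho_c(\alpha)$ then, far enough along the sequence, no admissible network has a retrieval state at any temperature.
\item[(b)] For almost every $\rho\in(0,\rho_c(\alpha))$ the following holds. Far enough along the sequence, some Hebbian network with bounded graded neurons has, at a sufficiently low temperature, a retrieval state with $h$ as close to $h_0$ as desired.
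\end{enumerate}
\end{theorem}

Suppose that $\rho_c(\alpha)>0$. Apart from datasets of bounded size $M<M_0(\alpha)$, where individual examples may still be memorized, the smallest dataset from which some network of the family retrieves therefore has size
\begin{equation}
M_c=\big(1+o(1)\big)\,\frac{\alpha}{\rho_c(\alpha)\,r^4}\qquad (r\to0).
\end{equation}
Between $M_0$ and $M_c$, neither examples nor archetypes are retrieved. Part (a) includes every dreaming time, even one tuned to $r$. The savings that dreaming brings at moderate quality thus cannot beat the best Hebbian network to leading order as $r\to0$.

\begin{remark}
The formula is explicit. When $\rho_c>0$, the supremum in \eqref{eq:rhoc} may be restricted to functions $y\mapsto D\tanh(y/\tau^2)-By/\tau^2$ continued by constants outside an interval $[-y_0,y_0]$ (proof of Proposition \ref{pr:opt}). Taking $f=\operatorname{sign}$ shows that $\rho_c>0$ at every load below the AGS value $0.1379\ldots$

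We also have $\rho_c(\alpha)\le1-\alpha$. Indeed $d\ge0$, and the Cauchy--Schwarz inequality gives $m^2/q\le\E\tanh(\tau^{-2}+Z/\tau)\le\tau^{-2}$. Taking $f(y)=\tanh(y/\tau^2)$ with $\tau$ large shows that $\rho_c(\alpha)\to1$ as $\alpha\to0$.

A numerical evaluation, not used in any proof, gives $\rho_c(0.08)\approx0.10$. At the load simulated in \cite{AABD}, a well thus requires about six times more examples than the value $2/\pi$ suggests.
\end{remark}

\subsection{The order of the transition}

\begin{theorem}\label{th:jump}
(a) For $\alpha>0$ and $\beta<\infty$ there is $c(\alpha,\beta)>0$, independent of $M$, $r$ and the neuron prior, with the following property. If $(\cC,\cO)$ is a retrieval state of a Hebbian network with neurons in $[-1,1]$, then so is $(\cC\cap\{|h|\ge c\},\cO)$.

(b) There is a universal $c_0>0$ such that the Hebbian network with binary neurons has a retrieval state near $h=h_0$ whenever $\alpha,\hat\rho,\kappa,1/\beta\le c_0$.
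\end{theorem}

Fix a small load and a low positive temperature in the binary network, and let $r$ be small. By Theorems \ref{th:main}(a) and \ref{th:jump}(b), a retrieval state is absent when $\alpha/(Mr^4)$ is large and $M\ge M_0$, and present when $\alpha/(Mr^4)$ is small. By Theorem \ref{th:jump}(a), its overlap is bounded away from zero whenever it exists. The concept therefore appears abruptly.

\section*{Conclusions}

For Boltzmann machines with Gaussian hidden units and the examples as weights, the best possible sample size for very noisy examples is given by \eqref{eq:rhoc}. The constant depends strongly on the load, because the other archetypes interfere coherently. It is attained by Hebb's rule with a well-chosen neuron, and dreaming does not improve it. In Hebbian networks at positive temperature, any positive load makes the transition discontinuous.

Some questions remain open. For binary neurons we prove the necessary condition $\rho\le\rho_c(\alpha)$ and, at small load, sufficiency only up to a constant factor. The jump in Theorem \ref{th:jump} is not shown to be uniform as the temperature vanishes. Finally, our results concern free-energy wells with one condensed class. They do not describe basins of attraction, or learning rules outside the family considered here.

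\begin{center}
\textbf{Supplementary Information}
\end{center}
\appendix

\section{General setting and reduction to Gaussian interference}

Unless stated otherwise, $\alpha,M,r,\phi,\beta$ are fixed, constants may depend on them, and $o(\cdot)$ refers to convergence in probability as $N\to\infty$. With $\xi$ the archetype entry that goes with $s$,
\begin{equation}\label{eq:s}
s=\sqrt{1-\kappa}\;\xi\,h_0+\tilde s,\qquad \operatorname{Cov}(\tilde s)=\kappa I,\qquad \operatorname{Cov}(s)=\kappa I+(1-\kappa)h_0h_0^\top\preceq I .
\end{equation}
The variable $h\cdot s$ is symmetric. By Hoeffding's inequality given $\xi$, it satisfies $\|h\cdot s\|_{L^n}\le C\sqrt n\,|h|$ with a universal $C$.

In the \emph{Gaussian model}, the entries of the classes $\mu\ge2$ are replaced by Gaussian variables with the same covariance. Then
\[
Xz=Sh+\sum_{k=1,2}\sqrt{\kappa_k}\,X_kv_k,\qquad (\kappa_1,\kappa_2)=(1,\kappa),\qquad(\alpha_1,\alpha_2)=(\alpha,\alpha(M-1)).
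\]
Here $S$ has independent rows $s_i$ distributed as $s$, and the $X_k$ are independent standard Gaussian matrices with $N$ rows and $(\alpha_k+o(1))N$ columns. We use the standard limits of their extreme singular values \cite{DS}. Let $Z^G_N(\mathcal B)$ be the Gaussian partition function on $\{\omega\in\mathcal B\}$, with no restriction on the individual $z^\mu$.

\begin{lemma}\label{lem:univ}
Let $\mathcal B$ be bounded with nonempty interior. Then $\log Z_N(\mathcal B,\epsilon)$ and $\log Z_N^G(\mathcal B)$ have variance $O(N)$, and
\[
\lim_{\epsilon\downarrow0}\limsup_{N}\frac1N\big|\E\log Z_N(\mathcal B,\epsilon)-\E\log Z^G_N(\mathcal B)\big|=0 .
\]
\end{lemma}

\begin{proof}
We replace one row at a time, as in \cite{MS}. Inserting a row $x$ multiplies the partition function by $W=\langle e^{\beta\phi(x\cdot z)}\rangle$, where the average is over bounded $z$ and does not depend on $x$. For both row laws, $x\cdot z$ is uniformly sub-Gaussian. Since $-C(1+y^2)\le\phi(y)\le C(1+|y|)$, Jensen's inequality gives $\E(\log W)^2\le C$. The variance bounds follow from the Efron--Stein inequality.

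Truncate $\phi$ at $\pm n$. As $n\to\infty$, this changes $W$ by an amount that tends to zero in $L^1$, uniformly. The $L^2$ bound on the logarithms also holds after truncation, so the change in $\E\log W$ tends to zero uniformly. After truncation, $W$ lies in a compact subset of $(0,\infty)$, on which we approximate the logarithm by a polynomial.

Each moment of $W$ is an average over replicas of the expectation of a bounded continuous function of finitely many forms $x\cdot z$. If $\max_{\mu\ge2}|z^\mu|\le\epsilon$, Lindeberg's theorem shows that the two row laws give the same value up to an error that tends to zero with $\epsilon$, uniformly. Summing over rows compares the two models with the $\epsilon$-restriction in place.

The Gaussian model is invariant in law under rotations of $v_1$ and of $v_2$. Hence the mean Gibbs probability of the $\epsilon$-restriction tends to one. By the variance bounds, removing the restriction changes the mean logarithm by $o(N)$.
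\end{proof}

From now on we work in the Gaussian model. By Lemma \ref{lem:univ}, $(\cC,\cO)$ is a retrieval state if and only if, along some sequence of sizes and for some $c>0$,
\begin{equation}\label{eq:well}
Z_N^G(\cO\setminus\cC)\le e^{-cN}Z_N^G(\cC)\quad\text{with probability tending to one.}
\end{equation}

\section{The state equations}

\subsection{Test directions}

Divide the sites into $L$ consecutive blocks of nearly equal size. A \emph{program} is a list of pairs $(k_j,\varphi_j)$. Here $k_j\in\{1,2\}$, and $\varphi_j$ is a bounded Lipschitz function of $s$ and of $j-1$ real arguments, which may also depend on the block.

Define recursively $U_j=\varphi_j(s,G_1,\dots,G_{j-1})$, where the $G_j$ are centered, jointly Gaussian, independent of $s$ and of the uniform block label, and
\begin{equation}\label{eq:cov}
\E G_jG_l=\mathbf 1\{k_j=k_l\}\,\alpha_{k_j}\E U_jU_l .
\end{equation}
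Let $\sum_l b_{jl}G_l$ be the projection of $U_j$ on the span of the $G_l$ with $l<j$ and $k_l=k_j$. Applying $\varphi_j$ site by site, put
\begin{equation}\label{eq:amp}
u_j=\varphi_j(s,g_1,\dots,g_{j-1}),\qquad e_j=\frac1NX_{k_j}^\top u_j-\sum_l b_{jl}e_l,\qquad g_j=X_{k_j}e_j-\alpha_{k_j}u_j .
\end{equation}

\begin{proposition}[State evolution]\label{pr:se}
For each $n$, the empirical law over the sites of the block label and $(s_i,g_{1,i},\dots,g_{n,i})$ converges in probability, in the Wasserstein-$2$ distance, to the law of the label and $(s,G_1,\dots,G_n)$. Moreover $e_j\cdot e_l\to\E G_jG_l$ when $k_j=k_l$.
\end{proposition}

This is the state evolution theorem of \cite{BM,JM}; see \cite{WZF} for the form with memory and side information, and \cite{BMN} for the perturbation argument that handles singular covariances. We apply it to $[X_1,X_2]$, with the group of each column as side information.

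Let $\mathcal F$ be the $\sigma$-field generated by $s$ and all the $G_j$. Fix an infinite program, not depending on the blocks, such that for each $k$ the $U_j$ with $k_j=k$ include the coordinates of $s$ and span a dense subspace of $L^2(\mathcal F)$. Such a program is obtained by enumerating countable dense families of functions. By \eqref{eq:cov}, the map $U_j\mapsto G_j$ in group $k$ extends linearly to a map $G^{(k)}$ on $L^2(\mathcal F)$, with $\E G^{(k)}(U)^2=\alpha_k\E U^2$.

For a block $I$, multiply every $\varphi_j$ by the indicator of the complement of $I$. The resulting vectors $e^I_j$ depend only on the rows outside $I$, and $g_{j,i}^I=(X_{k_j}e_j^I)_i$ for $i\in I$. Running both programs together, \eqref{eq:cov} and induction on $j$ give $\E(G_j^I-G_j)^2\le C_j/L$. The Gaussian variables are independent of the block label, so Proposition \ref{pr:se} gives
\begin{equation}\label{eq:block}
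|e_j^I-e_j|^2+\frac LN\sum_{i\in I}(g^I_{j,i}-g_{j,i})^2\le \frac{C_j}L+o(1).
\end{equation}

\subsection{Resampling the dataset}

Assume \eqref{eq:well}. Draw $z$ from the Gibbs measure conditioned on $\{\omega\in\cO\}$, and put $\sigma=\phi'(Xz)$, coordinate by coordinate. With high probability $\omega(z)\in\cC$ and $|\sigma|^2\le CN$. Let $3\delta_0$ be the distance from $\cC$ to the complement of $\cO$.

\begin{lemma}\label{lem:res}
Let $X'$ have the same law as $X$. Let $\mathsf B$ be a matrix with a fixed number of columns, and with norm bounded with high probability. Both may depend on $X$ and on auxiliary randomness independent of $(X,z)$. If $b=\mathsf B\theta$, where $\theta$ is bounded and may depend on $z$, and $|b|\le\delta_0$, then
\[
\Psi_{X'}(z+b)\le\Psi_X(z)+o(N).
\]
\end{lemma}

\begin{proof}
First let $b$ not depend on $z$, with $|b|\le2\delta_0$. Translation by $b$ maps $\{\omega\in\cC\}$ into $\{\omega\in\cO\}$. Therefore the Gibbs average of $\mathbf 1\{\omega\in\cC\}\,e^{\beta(\Psi_{X'}(z+b)-\Psi_X(z))}$ is at most the ratio of the partition functions on $\cO$ for $X'$ and for $X$. This ratio is $e^{o(N)}$ by Lemma \ref{lem:univ}, and Markov's inequality gives the claim. For the general case, use a finite net of values of $\theta$, and the fact that $\Psi_{X'}/N$ is Lipschitz on bounded sets with high probability.
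\end{proof}

We shall repeatedly use $\phi(y+t)\ge\phi(y)+\phi'(y)t-Ct^2$. Take $X'=X$ and $b=\pm\delta e$, and let $\delta\to0$. This gives
\begin{equation}\label{eq:stat}
e\cdot\big(X^\top\sigma/N-z\big)=o(1)
\end{equation}
for every bounded $e$ determined by $X$ and auxiliary randomness. In particular $h=S^\top\sigma/N+o(1)$.

Let $P$ be the projection on the column span of $S$, and $\Pi$ the projection on the column span of $X_1^\top S$.

\begin{lemma}\label{lem:sign}
There is $c>0$ such that $\sigma\cdot PX_1v_1\ge-o(N)$ and $|\Pi v_1|\ge c-o(1)$.
\end{lemma}

\begin{proof}
Let $\tilde X$ be an independent copy of $X_1$. First replace $PX_1$ by $(1-\delta)PX_1+\sqrt{2\delta-\delta^2}\,P\tilde X$, which preserves the law, and take $b=0$. The vector $Xz$ changes by $-\delta PX_1v_1+o(\sqrt N)$. Lemma \ref{lem:res} gives $-\delta\,\sigma\cdot PX_1v_1\le C\delta^2N+o(N)$. Letting $\delta\to0$ proves the first claim.

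Next take $X_1'=X_1+(I-P)(\tilde X-X_1)\Pi$. This preserves the law, because $\Pi$ is determined by $S$ and $PX_1$. Put $u=P\sigma$, so that $|u|^2\ge N|h|^2-o(N)$, and shift $v_1$ by $b=\delta X_1^\top u/N$. Then
\[
X'(z+b)-Xz=(X_1'-X_1)\Pi v_1+\delta\alpha u+(I-P)\tilde Xb+o(\sqrt N).
\]
Since $\tilde X$ is independent of $(\sigma,b)$, we have $\sigma\cdot(I-P)\tilde Xb=o(N)$. Lemma \ref{lem:res} now gives $\delta\alpha|h|^2\le C(\delta^2+|\Pi v_1|)+o(1)$. As $|h|$ is bounded below on $\cC$, a small fixed $\delta$ proves the second claim.
\end{proof}

Fix $n$. Let $\hat G=(\hat G_a)_a$ be an orthonormal basis of the span of $G_1,\dots,G_n$, with each $\hat G_a$ in a single group $k(a)$. Let $\hat g_a,\hat e_a$ be the same linear combinations of the $g_j,e_j$. Put $\vartheta_i=(s_i,\hat g_i)$, and define the linear form
\[
\mathsf Y(s,g)=h\cdot s+\sum_a\sqrt{\kappa_{k(a)}}\,(\hat e_a\cdot v_{k(a)})\,g_a .
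\]

\begin{lemma}\label{lem:exch}
Let $\mathsf k(\vartheta,\vartheta')\in[0,1]$ be symmetric, continuous and compactly supported. Let $\vartheta'$ be an independent copy of $(s,\hat G)$, and put $\Delta_i=\mathsf Y(\vartheta')-\mathsf Y(\vartheta_i)$. Under the assumptions of Theorem \ref{th:state},
\[
\frac1N\sum_i\E_{\vartheta'}\Big[\mathsf k(\vartheta_i,\vartheta')\Big(\sigma_i\Delta_i-\frac{\Delta_i^2}{2\Lambda}\Big)\Big]\le o(1).
\]
\end{lemma}

\begin{proof}
Take $L$ large and fix a block $I$. Form the corresponding combinations of the $e_j^I$ and orthonormalize them within each group. By \eqref{eq:block}, the resulting vectors $\hat e_a^I$ are within $CL^{-1/2}+o(1)$ of the $\hat e_a$. For $i\in I$, let $\vartheta_i^I$ consist of $s_i$ and the coordinates of row $i$ along the $\hat e_a^I$. Define $\mathsf Y^I$ with these vectors.

Given the rows outside $I$, the $\vartheta_i^I$ are independent copies of $(s,\hat G)$. They are also independent of the remaining components of the rows in $I$. For each $i\in I$, draw a fresh copy $\vartheta_i'$, and substitute it for $\vartheta_i^I$ with probability $\mathsf k(\vartheta_i^I,\vartheta_i')$. Since $\mathsf k$ is symmetric, the resulting matrix $X'$ has the law of $X$.

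We have $X'z=Xz+\Delta^I$, where $\Delta^I_i=\mathsf Y^I(\vartheta_i')-\mathsf Y^I(\vartheta_i^I)$ at the substituted sites and $\Delta_i^I=0$ elsewhere. The entries of $\Delta^I$ are bounded, and they depend on $z$ only through finitely many linear coordinates.

If $\phi$ is convex, Lemma \ref{lem:res} with $b=0$ gives $\sigma\cdot\Delta^I\le o(N)$. Otherwise we use $X'X'^\top/N\succeq\Lambda-o(1)$ and take
\[
b=-X'^\top(X'X'^\top)^{-1}\Delta^I,\qquad N|b|^2\le|\Delta^I|^2/\Lambda+o(N)\le CN/L+o(N).
\]
Then $X'(z+b)=Xz$, so only the quadratic term of $\Psi$ changes. By \eqref{eq:stat},
\[
\Psi_{X'}(z+b)-\Psi_X(z)=-\sigma\cdot Xb-\frac N2|b|^2+o(N)
=\sigma\cdot\Delta^I+\sigma\cdot(X'-X)b-\frac N2|b|^2+o(N).
\]
The vector $(X'-X)b$ is supported on $I$, with entries at most $C|b|$. In both cases, Lemma \ref{lem:res} therefore yields
\[
\sum_{i\in I}\Big(\sigma_i\Delta_i^I-\frac{(\Delta_i^I)^2}{2\Lambda}\Big)\le CL^{-1/2}\sum_{i\in I}|\sigma_i|+o(N).
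\]
Given $(X,z)$, the left side is a sum of independent terms with total variance $O(N)$, so we may replace it by its conditional mean. Now sum over the blocks. By \eqref{eq:block} and $|\sigma|^2\le CN$, replacing $\vartheta_i^I,\mathsf Y^I$ by $\vartheta_i,\mathsf Y$ costs $N$ times a quantity that vanishes as $N\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th:state}}

\emph{The limit space.} We use Proposition \ref{pr:se}, equation \eqref{eq:stat} for the $e_j$ and the coordinates of $h$, Lemma \ref{lem:sign}, and Lemma \ref{lem:exch} for every $n$ and a countable dense set of functions $\mathsf k$. These are countably many statements in probability, so they all hold almost surely along a subsequence. Fix such a realization.

Along a further subsequence, $\omega(z)$ converges to a point of $\cC$, each $e_j\cdot v_{k_j}$ converges to some $\zeta_j$, and the empirical law of $(\sigma_i,s_i,g_{1,i},g_{2,i},\dots)$ converges weakly to the law of some $(\sigma,s,G_1,G_2,\dots)$. The second moments of $\sigma_i$ are bounded and the $g_j$ converge in the Wasserstein-$2$ sense. Hence the empirical means of the products $\sigma_ig_{j,i}$ converge as well.

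Put $\bar\sigma=\E[\sigma\mid\mathcal F]$. Since $v_1,v_2$ are bounded, Bessel's inequality and the Riesz theorem give a unique $\cG$ in the closed span of the $G_j$ such that $\E[\cG G_j]=\sqrt{\kappa_{k_j}}\,\zeta_j$. By Lemma \ref{lem:sign}, $p:=\E\cG^2>0$. Put $Y=h\cdot s+\cG$. Equations \eqref{eq:stat} and \eqref{eq:amp} give
\begin{equation}\label{eq:lin}
h=\E[s\bar\sigma],\qquad \E[\cG G_j]=\kappa_{k}\big(\E[\bar\sigma G_j]+\alpha_{k}\E[\bar\sigma U_j]\big)\quad(k=k_j).
\end{equation}

\emph{Monotonicity.} Let $\sigma_n$ and $Y_n$ be the conditional expectations of $\sigma$ and $Y$ given $s,G_1,\dots,G_n$. The form $\mathsf Y$ converges to the one that represents $Y_n$. Denote independent copies by primes. Passing to the limit in Lemma \ref{lem:exch} and symmetrizing, we obtain
\[
\E\Big[\mathsf k\;(Y_n-Y_n')\Big(\sigma_n-\sigma_n'+\frac{Y_n-Y_n'}{\Lambda}\Big)\Big]\ge0
\]
for every $\mathsf k$. The expression multiplying $\mathsf k$ is symmetric, so it is nonnegative almost surely. By martingale convergence, the same is true with $\bar\sigma,Y$ in place of $\sigma_n,Y_n$. Since $p>0$, the variable $Y$ has no atoms. It follows that $\bar\sigma+Y/\Lambda$ is a nondecreasing function of $Y$. Thus $\bar\sigma=f(Y)$, with $f$ as in the theorem.

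\emph{Closing the equations.} Gaussian regression on $\cG$ gives $\E[\bar\sigma G_j]=\chi\,\E[\cG G_j]$. So \eqref{eq:lin} extends to
\begin{equation}\label{eq:close}
(1-\kappa_k\chi)\,\E[\cG\,G^{(k)}(U)]=\kappa_k\alpha_k\,\E[\bar\sigma U],\qquad U\in L^2(\mathcal F).
\end{equation}
Take $k=1$, and let $U$ be the projection of $\bar\sigma$ on the linear functions of $s$. The right side is positive because $h\neq0$. The first claim of Lemma \ref{lem:sign} says that $\E[\cG\,G^{(1)}(U)]\ge0$. Hence $\chi<1$. Now \eqref{eq:close} and \eqref{eq:cov} identify
\[
\cG=\sum_k\frac{\kappa_k}{1-\kappa_k\chi}\,G^{(k)}(\bar\sigma).
\]
Taking variances gives the last equation of \eqref{eq:state}. \qed

\section{No retrieval below the critical size}

We prove Theorem \ref{th:main}(a). Here constants depend only on $\alpha$, and limits are taken along the sequence of pairs $(M,r)$. Note that $\Lambda\to\infty$ and $\hat\rho\to\rho$. Suppose that infinitely many pairs admit a retrieval state, and apply Theorem \ref{th:state} to them.

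The equations \eqref{eq:state} and the constraint on $f$ are invariant under $(h,\sqrt p,f)\mapsto(ah,a\sqrt p,af(\cdot/a))$ for $a>0$. We may therefore assume $\E f(Y)^2=1$. Then $|h|\le1$ and $\chi^2p\le1$, while monotonicity gives $\chi\ge-1/\Lambda$. Combining these facts with \eqref{eq:state},
\begin{equation}\label{eq:apriori}
-\frac1\Lambda\le\chi\le\frac1{1+\sqrt\alpha},\qquad p\ge\frac{\alpha+\hat\rho}{(1+1/\Lambda)^2}.
\end{equation}

We claim that $x:=|h|/\sqrt p$ is bounded below. Suppose that $x$ is small, and put $T=h\cdot s/\sqrt p$. By Jensen's inequality, the density of $T+Z$ is at least half the standard Gaussian density. So the normalized Hermite coefficients $f_n$ of $f(\sqrt p\,\cdot)$ satisfy $\sum f_n^2\le2$. Moreover $\E f(\sqrt p(t+Z))=\sum_n f_nt^n/\sqrt{n!}$. Using the symmetry of $T$ and the moment bound after \eqref{eq:s}, we get
\[
\E[Tf(Y)]-\E T^2\,\E[Zf(Y)]=\sum_{n\ge3}\frac{f_n}{\sqrt{n!}}\big(\E T^{n+1}-n\,\E T^2\,\E T^{n-1}\big)\le Cx^4 .
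\]
By \eqref{eq:state}, the left side equals $\sqrt p\,(x^2-\chi\E T^2)$, which is at least $\sqrt p\,x^2(1-\chi_+)$. Together with \eqref{eq:apriori}, this proves the claim.

Since $|h|\le1$, both $p$ and $|h|$ now stay in a compact subset of $(0,\infty)$. By \eqref{eq:apriori}, $\hat\rho$ is bounded. This settles the case $\rho=\infty$, and otherwise shows that $\kappa\to0$.

Pass to a subsequence along which $p$, $\chi$ and $\theta=h\cdot h_0$ converge. By \eqref{eq:s} and $h=\E[sf(Y)]$,
\[
h\cdot s-\theta\xi\to0\ \text{ in }L^2,\qquad \big|h-\E[\xi f(Y)]\,h_0\big|\to0 .
\]
In particular the limit of $\theta$ is nonzero, and we may take it positive by the symmetry of $\xi$.

The monotone functions $f(y)+y/\Lambda$ are locally bounded, because their second moments are bounded. By Helly's theorem, a subsequence converges to a nondecreasing function $f_\infty$ at its continuity points. The limit $Y_\infty=\theta\xi+\sqrt pZ$ has a density. Uniform integrability and Fatou's lemma thus give
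\[
\E[\xi f_\infty(Y_\infty)]=\theta,\qquad \E[Zf_\infty(Y_\infty)]=\chi\sqrt p,\qquad \E f_\infty(Y_\infty)^2\le1,\qquad p=\frac{\alpha}{(1-\chi)^2}+\rho .
\]
For $\tau=\sqrt p/\theta$ and the function $f_\infty(\theta\,\cdot)$, this means $m=\theta$, $d=\chi\theta<m$ and $q\le1$. Hence $\mathcal R\ge p-\alpha/(1-\chi)^2=\rho$, and so $\rho\le\rho_c(\alpha)$. \qed

\section{Retrieval above the critical size}

\subsection{The optimal response}

Let $Y=\xi+\tau Z$, with density $\pi$, and let $\mu(y)=\tanh(y/\tau^2)$. Then $\E[\xi\mid Y]=\mu(Y)$ and $\E[Z\mid Y]/\tau=(Y-\mu(Y))/\tau^2=-\pi'(Y)/\pi(Y)$. When $m=1$, we set
\begin{equation}\label{eq:AB}
B=\frac{\alpha q^2}{\tau^2(1-d)^3},\qquad A=q+Bd,\qquad D=A+\frac B{\tau^2},\qquad w(y)=D\mu(y)-\frac{By}{\tau^2}.
\end{equation}

\begin{proposition}\label{pr:opt}
For almost every $\rho\in(0,\rho_c)$ there are $\tau$ and $f$, with $m=1$, $d<1$ and $\mathcal R(\tau,f)=\rho$, such that:
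\begin{enumerate}
\item[(i)] for some $y_0>0$, $f=w$ and $w'>0$ on $[-y_0,y_0]$, and $f$ is continuous and constant on each side of this interval;
\item[(ii)] $\Theta:=\tau^2\E f'(Y)^2/q<1$, and $\partial\mathcal R/\partial(\tau^2)=(1-\Theta)/q>0$ at fixed $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varrho(\tau)$ be the supremum of $\mathcal R(\tau,\cdot)$, and suppose that it is positive. Normalize $m=1$. Whenever $\mathcal R>0$, we have $1\le q\le\tau^2/\alpha$ and $(1-d)^2\ge\alpha/\tau^2$. The functionals $m,d$ are weakly continuous on $L^2(\pi)$, and $q$ is weakly lower semicontinuous. So a maximizer $f$ exists.

The derivative of $\mathcal R$ at $f$ in a direction $\psi$ is $2\tau^2q^{-2}\E[(w-f)\psi]$. Hence $f$ is the projection of $w$ on the cone of nondecreasing functions. The function $w$ is odd, strictly concave on $(0,\infty)$, and tends to $-\infty$. If $\E[w(Y);Y>0]\le0$, all tail integrals $\int_y^\infty w\pi$ are nonpositive and the projection is zero, contradicting $m=1$.

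There is therefore a $y_0>0$, smaller than the point where $w$ attains its maximum on $(0,\infty)$, such that $\E[w(Y)-w(y_0);Y>y_0]=0$. For the function $f$ described in (i), the integral $\int_y^\infty(w-f)\pi$ vanishes for $|y|\le y_0$ and is nonpositive elsewhere. These conditions characterize the projection, which proves (i).

Differentiate with respect to $\tau^2$, keeping $f$, $A$ and $B$ fixed. The heat equation gives
\[
\partial_{\tau^2}\big(q-2Am+2Bd\big)=\E f'^2+\int\big(f\pi-A\mu\pi-B\pi'\big)\,df'=\E f'^2+\int(f-w)\pi\,df'=\E f'^2,
\]
because the measure $df'$ is supported on $[-y_0,y_0]$. Consequently $\partial_{\tau^2}\mathcal R=1/q-\tau^2\E f'^2/q^2=(1-\Theta)/q$.

The bounds on $q$ and $d$ show that the maximizers have locally bounded Lipschitz constants. So $\max(\varrho,0)$ is locally Lipschitz. It vanishes near $\tau=0$, since $\varrho\le\tau^2-\alpha$. A locally Lipschitz function maps to a null set the points where its derivative is zero or does not exist. Thus, for almost every $\rho\in(0,\rho_c)$, we have $\varrho'(\tau)>0$ at the smallest $\tau$ with $\varrho(\tau)=\rho$. There $\mathcal R(\cdot,f)$ touches $\varrho$ from below, so the two derivatives agree. This proves (ii).
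\end{proof}

\subsection{The neuron and an upper bound on the landscape}

Fix $\rho$ and $f$ as in Proposition \ref{pr:opt}. Along the sequence of Theorem \ref{th:main}, we have $\kappa\to0$, $\hat\rho\to\rho$, and $h_0\cdot s-\xi\to0$ in $L^2$. Redefine $Y,m,d,q$ with $h_0\cdot s$ in place of $\xi$. By (ii) and the intermediate value theorem, the equation
\begin{equation}\label{eq:fix}
\tau^2=q\sum_k\frac{\alpha_k\kappa_k^2}{(m-\kappa_kd)^2}
\end{equation}
has a solution that converges to the $\tau$ of the proposition. Rescale $f$, by a factor tending to one, so that $m=1$. Put
\[
\chi=d,\quad \ell_k=1-\kappa_k\chi,\quad R_k^*=\frac{\sqrt{q\alpha_k\kappa_k}}{\ell_k},\quad \Gamma=\sum_k\frac{\alpha_k\kappa_k}{\ell_k},\quad
B=\frac q{\tau^2}\sum_k\frac{\kappa_k^2R_k^{*2}}{\ell_k},\quad A=q+B\chi ,
\]
and $\omega^*=(h_0,R_1^*,R_2^*)$. Then $A$, $B$ and $\Theta$ converge to their values in Proposition \ref{pr:opt}. In particular $\Theta<1$ eventually.

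Let $F$ be a primitive of $f$. Its convex conjugate $F^*$ is continuous on the compact range of $f$. On that range we define the neuron by
\[
V(\sigma)=F^*(\sigma)+\Gamma\sigma^2/2,\qquad \nu(d\sigma)=e^{-\beta V(\sigma)}d\sigma .
\]
As $\beta\to\infty$, its potential converges to $\phi_\infty(y)=\max_\sigma[y\sigma-V(\sigma)]$, with error $o_\beta(1)(1+|y|)$. Let $\Psi^\infty$ be the function $\Psi_X$ for $\phi_\infty$.

For $\omega=(h,R_1,R_2)$ and small $\gamma$, put $p=\sum_k\kappa_kR_k^2$, $Q=\sum_k\sqrt{\alpha_k\kappa_k}\,R_k$, $F_\gamma(x)=\max_\sigma[x\sigma+\gamma\sigma^2/2-F^*(\sigma)]$, and
\[
\mathcal B(\omega,\gamma)=\E F_\gamma(h\cdot s+\sqrt pZ)+\frac{Q^2}{2(\Gamma+\gamma)}-\frac{|\omega|^2}2 .
\]
We claim that
\begin{equation}\label{eq:slep}
\frac1N\max_{\omega(z)=\omega}\Psi^\infty(z)\le\mathcal B(\omega,\gamma)+o(1).
\end{equation}
Let $\mathsf g_k,\mathsf g_k'$ be standard Gaussian vectors and $\mathsf n_k$ standard Gaussian numbers, all independent. Compare the processes
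\[
\sigma\cdot X_kv_k+|\sigma||v_k|\,\mathsf n_k\qquad\text{and}\qquad |v_k|\,\mathsf g_k\cdot\sigma+|\sigma|\,\mathsf g_k'\cdot v_k .
\]
Their variances agree, and their covariances differ by $(|\sigma||\sigma'|-\sigma\cdot\sigma')(|v_k||v_k'|-v_k\cdot v_k')\ge0$. Slepian's inequality, followed by Jensen's inequality to remove the $\mathsf n_k$, bounds the mean of the left side of \eqref{eq:slep} by
\begin{equation}\label{eq:slep2}
\frac1N\E\max_\sigma\Big[\sum_i\big(\sigma_i(h\cdot s_i+\sqrt pZ_i)-V(\sigma_i)\big)+Q\sqrt N|\sigma|\Big]-\frac{|\omega|^2}2+o(1).
\end{equation}
Now use $Q\sqrt N|\sigma|\le(\Gamma+\gamma)|\sigma|^2/2+NQ^2/(2(\Gamma+\gamma))$, and concentration. This proves \eqref{eq:slep}. By a finite net, the bound is uniform on bounded sets of $\omega$.

\subsection{Stability}

\begin{lemma}\label{lem:hess}
Far enough along the sequence, $(\omega^*,0)$ is a critical point of $\mathcal B$. The function $\omega\mapsto\min_\gamma\mathcal B(\omega,\gamma)$, with $\gamma$ near $0$, has a negative definite Hessian at $\omega^*$.
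\end{lemma}

\begin{proof}
At $\gamma=0$, the second derivatives of $F_\gamma(x)$ in $(x,x)$, $(x,\gamma)$ and $(\gamma,\gamma)$ are $f'$, $ff'$ and $f^2f'$, and $\partial_\gamma F_\gamma=f^2/2$. Gaussian averaging makes $\mathcal B$ twice continuously differentiable. At $\omega^*$ we have $p=\tau^2$ by \eqref{eq:fix}, $Q=\sqrt q\,\Gamma$, and $\E[sf(Y)]=h_0$ by symmetry among the examples. So the gradient vanishes.

Consider a nonzero variation $(\dot h,\dot R)$, and write $\dot\tau=\sum_k\kappa_kR_k^*\dot R_k/\tau$ and $\dot Q=\sum_k\sqrt{\alpha_k\kappa_k}\,\dot R_k$. The second variation of $\mathcal B$ is
\[
\E\big[f'(Y)\,(\dot h\cdot s+\dot\tau Z+\gamma f(Y))^2\big]-\chi\dot\tau^2+\frac{(\dot Q-\sqrt q\,\gamma)^2}{\Gamma}-|\dot h|^2-\sum_k\ell_k\dot R_k^2 .
\]
It is strictly convex in $\gamma$. At the minimizing $\gamma$, put
\[
\psi=f'(Y)(\dot h\cdot s+\dot\tau Z+\gamma f(Y)),\qquad t=\E[\psi f],\qquad y=\E[\psi Z],\qquad \|\psi\|_*^2=\E[\psi^2/f';f'>0].
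\]
Minimality gives $\gamma=\dot Q/\sqrt q-\Gamma t/q$. The second variation then becomes
\[
2\dot h\cdot\E[\psi s]-|\dot h|^2+2\dot\tau y-\chi\dot\tau^2-\sum_k\ell_k\big(\dot R_k-tR_k^*/q\big)^2-\|\psi\|_*^2 .
\]
This is negative if $\psi=0$. In general, by the Cauchy--Schwarz inequality, the sum over $k$ is at least $(q/B)(\dot\tau-\tau t/q)^2$. Maximizing over $\dot h$ and $\dot\tau$ bounds the whole expression by $\mathcal Q(\psi)-\|\psi\|_*^2$, where
\[
\mathcal Q(\psi)=|\E[\psi s]|^2+\frac1A\Big(By^2+2\tau ty-\frac{\chi\tau^2}{q}t^2\Big).
\]

It remains to show that $\sup\mathcal Q(\psi)/\|\psi\|_*^2<1$, over $\psi$ vanishing where $f'(Y)=0$. The component of $s$ orthogonal to $h_0$ contributes at most $\kappa\|f'\|_\infty\to0$ to this ratio. The rest of the supremum is a continuous function of $A,B,\chi,\tau,q$ and of the Gram matrix of $h_0\cdot s$, $Z$, $f(Y)$ with weight $f'(Y)$. All of these converge. It therefore suffices to treat the limit, in which $h_0\cdot s=\xi$ and $f=w$ wherever $f'>0$.

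Put $a=\E[\psi Y]$, $b=\E[\psi(\xi-\mu(Y))]$ and $n=1+\chi\tau^2=\E[Yf(Y)]$. From $f=w$ we get
\[
\E[\psi\xi]=\frac{t+Db+Ba/\tau^2}{D},\qquad \tau y=\frac{Aa-t-Db}{D}.
\]
Substituting, and using $A=q+B\chi$,
\[
\mathcal Q=\frac DA\,b^2+\frac1D\Big(\frac{B}{\tau^2}a^2+2ta-\frac nq\,t^2\Big)\le\frac DA\,b^2+\frac{a^2}n .
\]
The last step maximizes over $t$ and uses $B/\tau^2+q/n=D/n$.

The variables $\xi-\mu(Y)$ and $Y$ are orthogonal for the weight $f'(Y)$. By Bessel's inequality,
\[
\|\psi\|_*^2\ge\frac{b^2}{\E[f'\,(\xi-\mu)^2]}+\frac{a^2}{\E[f'\,Y^2]} .
\]
We have $\operatorname{Var}(\xi\mid Y)=\tau^2\mu'$, and $D\mu'=f'+B/\tau^2$ wherever $f'>0$. Hence $\E[f'(\xi-\mu)^2]=(\Theta q+B\chi)/D<A/D$, by Proposition \ref{pr:opt}(ii). Finally $f$ is odd, concave on $(0,\infty)$ and not linear, so $\E[f'Y^2]<\E[Yf]=n$. These two strict inequalities complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(b)}

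We show that the bound \eqref{eq:slep} is attained at $\omega^*$, using the iteration of \cite{Bol}. Start from the constant $U_0=\sqrt q$, and run the program
\[
\cG_t=\sum_k\frac{\kappa_k}{\ell_k}G^{(k)}(U_t),\qquad U_{t+1}=f(h_0\cdot s+\cG_t),
\]
in which each $U_t$ is used in both groups. By \eqref{eq:fix} and induction, $\E U_t^2=q$ and $\E\cG_t^2=\tau^2$.

The correlations $c_t=\E U_tU_{t+1}$ satisfy $c_0=0$ and $c_{t+1}=\Phi(c_t)$. Here $\Phi(c)=\E[f(h_0\cdot s+\cG)f(h_0\cdot s+\cG')]$, for Gaussian variables $\cG,\cG'$ with variance $\tau^2$ and covariance $\tau^2c/q$. By its Hermite expansion, $\Phi$ is increasing and convex on $[0,q]$. Moreover $\Phi(q)=q$ and $\Phi'(q)=\Theta<1$. Therefore $c_t\to q$.

Let $e^{(k)}_t$ be the vector of \eqref{eq:amp} for $U_t$ in group $k$. Choose $h=h_0$ and $v_k=\sqrt{\kappa_k}\,e_t^{(k)}/\ell_k$. By Proposition \ref{pr:se}, $\omega(z)\to\omega^*$, and the empirical law of $Xz$ converges to that of $h_0\cdot s+\cG_t+\Gamma U_t$. Using $\phi_\infty(y)\ge yU_{t+1}-V(U_{t+1})$, we obtain
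\[
\frac1N\Psi^\infty(z)\ge\E F(Y)+\Gamma c_t-\frac{\Gamma q}2-\frac{|\omega^*|^2}2-o(1)=\mathcal B(\omega^*,0)-\Gamma(q-c_t)-o(1).
\]

Let $\cC$ be the closed ball of small radius $\delta$ around $\omega^*$, and $\cO$ the open ball of radius $2\delta$. By \eqref{eq:slep} and Lemma \ref{lem:hess}, with high probability $\Psi^\infty/N\le\mathcal B(\omega^*,0)-3c$ on $\{\omega\in\cO\setminus\cC\}$, for some $c>0$. For large $t$, we have $\Psi^\infty/N\ge\mathcal B(\omega^*,0)-c$ on a Euclidean ball of fixed small radius around the point just constructed. This ball lies in $\{\omega\in\cC\}$.

The volumes of these two regions have ratio at most $e^{CN}$, with $C$ independent of $\beta$. For large $\beta$, replacing $\phi_\infty$ by the true potential changes $\Psi/N$ by less than $c/2$ on both regions. Thus $Z_N^G(\cO\setminus\cC)/Z_N^G(\cC)\le e^{(C-\beta c)N}$, and \eqref{eq:well} holds for large $\beta$. \qed

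\section{The order of the transition}

\begin{proof}[Proof of Theorem \ref{th:jump}(a)]
Let $\mathcal P_N(\omega)$ be $N^{-1}\E\log$ of the average of $\exp\big(\beta\sum_i\phi((Xz)_i)\big)$ over $v_k$ uniform on the spheres of radii $R_k$. These functions are uniformly Lipschitz, with constant $\beta(1+\sqrt\alpha)+o(1)$ in $R_1$. Along a subsequence of the sizes in \eqref{eq:well}, they converge to some $\mathcal P$. By concentration and Laplace's method, the order parameter has the exponential weight given, up to an additive constant, by
\[
\mathcal A(\omega)=\mathcal P(\omega)+\sum_k\alpha_k\log R_k-\frac\beta2|\omega|^2 .
\]
By \eqref{eq:well}, $\sup_{\cO\setminus\cC}\mathcal A<\max_{\cC}\mathcal A$. It suffices to show that every local maximum of $\mathcal A$ with $h\ne0$ has $|h|\ge2c(\alpha,\beta)$.

At a local maximum, varying $R_1$ gives $\beta R_1-\alpha/R_1\le\beta(1+\sqrt\alpha)$. So $R_1\le\bar R(\alpha,\beta)$. Put $T=h\cdot s$ and $\varsigma^2=\E T^2\le|h|^2$. We move a little weight from the condensed class to the others, setting
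\[
\omega_\delta=\Big(\sqrt{1-\delta}\,h,\ \sqrt{R_1^2+\delta\varsigma^2},\ R_2\Big).
\]

First replace the field $T_i=h\cdot s_i$ at each site by $\sqrt{1-\delta}\,T_i+\sqrt\delta\,\varsigma Z_i$. As a function $\psi$ of one such field, the logarithm of the partition function is the cumulant generating function of a variable bounded by $\beta$. Hence $|\psi''''|\le C\beta^4$. The derivative in $\delta$ contributed by that site is $\frac12\E[\varsigma^2\psi''-T\psi'/\sqrt{1-\delta}]$. Taylor expansion in the symmetric variable $T$ bounds its absolute value by $C\beta^4\E T^4$. The replacement therefore changes $\mathcal P$ by at most $C\beta^4|h|^4\delta$, with a universal $C$.

Next regard $(Z_i)$ as an extra column of $X_1$, whose hidden unit is frozen at $\sqrt\delta\,\varsigma$. The enlarged vector $v_1$ is then uniform on a parallel of the sphere of radius $\sqrt{R_1^2+\delta\varsigma^2}$. The uniform measure on that sphere is the average of the rotated parallels. By Jensen's inequality and rotation invariance, passing to the whole sphere can only increase the mean logarithm. On the whole sphere the extra coordinate is negligible, by the last paragraph of the proof of Lemma \ref{lem:univ}.

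We conclude that $\mathcal P(\omega_\delta)\ge\mathcal P(\omega)-C\beta^4|h|^4\delta$. Therefore
\[
0\ge\liminf_{\delta\downarrow0}\frac{\mathcal A(\omega_\delta)-\mathcal A(\omega)}\delta\ge\frac{\alpha\varsigma^2}{2R_1^2}+\frac\beta2\big(|h|^2-\varsigma^2\big)-C\beta^4|h|^4 .
\]
As $h\neq0$, this gives $|h|^2\ge\min(\alpha/\bar R^2,\beta)/(2C\beta^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:jump}(b)]
Let $|h-h_0|\le1/4$, and put $\theta=h\cdot h_0\ge3/4$. Integrate out $v_1$ and $v_2$. Use \eqref{eq:s}, $|\sigma|^2=N$, and $\|\kappa X_2X_2^\top/N-\kappa\alpha_2I\|\le2\sqrt{\hat\rho}+\kappa+o(1)$. Up to an additive term independent of $h$, the logarithm of the weight of $h$, divided by $\beta N$, is
\[
\max_{\sigma\in\{-1,1\}^N}\Big[\frac{\theta\,\xi^1\cdot\sigma}N+\frac{|X_1^\top\sigma|^2}{2N^2}\Big]-\frac{|h|^2}2+O\big(\sqrt{\hat\rho}+\sqrt\kappa+1/\beta\big),
\]
with a universal implied constant. The maximum is at least $\theta$. By the comparison leading to \eqref{eq:slep2}, it is at most $\sup_{R\ge0}\big[\E|\theta+RZ|+\sqrt\alpha R-R^2/2\big]+o(1)$. Since $\E|\theta+RZ|\le\theta+R^2/(4\theta)$, this supremum is at most $\theta+3\alpha/2$.

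The displayed expression thus equals $\frac12-\frac12|h-h_0|^2$, up to an error that vanishes with $c_0$. Take
\[
\cC=\{|h-h_0|\le1/8,\ R_1,R_2\le\bar R\},\qquad \cO=\{|h-h_0|<1/4,\ R_1,R_2<2\bar R\}.
\]
Given $\sigma$, each $v_k$ is Gaussian with a mean of bounded norm. So for large $\bar R$, the event $\max_kR_k>\bar R$ has exponentially small conditional probability. Hence \eqref{eq:well} holds when $c_0$ is small.
\end{proof}

\end{document}
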